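\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\prob}[1]{\Pr\left\{#1\right\}}
\newcommand{\probover}[2]{\Pr\nolimits_{#1}\left\{#2\right\}}
\newcommand{\mean}[1]{E\left\{#1\right\}}
\newcommand{\meanover}[2]{E_{#1}\left\{#2\right\}}
\newcommand{\bigo}[1]{\mathrm{O}\left(#1\right)}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\begin{frontmatter}

\title{Optimal Error Bounds for Monotone Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Call a classifier monotone if adding an in-sample example never moves a prediction away from that example's label. Nearest neighbor rules, kernel rules, label propagation, graph mincuts, and votes among these are all monotone. We show that every monotone classifier has an exponential upper bound on its error rate, computed from its own $n$ training examples. For failure probability $\delta$, the expected range is $\mathrm{O}(n^{-1/4}\sqrt{\ln(1/\delta)})$ when neither class is rare. It is $\mathrm{O}(k^{1/4}\sqrt{\ln(1/\delta)/n})$ if the classifier consults only $k$ nearest neighbors. Both ranges are optimal for these classes of classifiers. They follow from a new inequality: after averaging over withheld sets of about $m \leq \sqrt{n}$ examples from one class, validation needs an allowance of order $1/m$ rather than $1/\sqrt{m}$. For monotone collective classifiers on arbitrary networks, we obtain two-sided bounds.
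\end{abstract}

\end{frontmatter}

\section{Introduction}
Many classifiers treat each in-sample example as evidence for its own label: adding an example of class $y$ can only enlarge the set of inputs classified as $y$. We call such classifiers \emph{monotone}. (The term refers to dependence on the examples. No order on inputs is involved.) The $k$-nearest neighbor ($k$-nn) classifier is monotone. So are kernel rules \cite{devroye96} and the basic collective classifiers for networks, such as label propagation \cite{zhu03,macskassy07} and graph mincuts \cite{blum01}. Unlike $k$-nn, these need not be local, since one prediction may depend on every example. We consider two classes throughout.

We seek probably approximately correct (PAC) bounds \cite{valiant84,langford05} on the out-of-sample error rate $p^*$ of the classifier trained on all $n$ examples. An upper bound is a statistic $U$ of those same examples with $\prob{p^* > U} \leq \delta$ for every distribution. Its \emph{expected range} is $E|U - p^*|$. A bound is exponential if its range depends on $\delta$ only through a power of $\ln(1/\delta)$. Some assumption on the classifier is needed, because there are learning rules for which no bound is both valid and tight \cite{gastpar24}. See Feldman et al.\ \cite{feldman26} for the general problem of estimating probabilities of events that depend on the sample.

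The usual assumptions are locality and stability. Rogers and Wagner \cite{rogers78} and Devroye and Wagner \cite{devroye79,devroye79b} bound the mean squared error of the leave-one-out estimate. It is $\mathrm{O}(\sqrt{k}/n)$ for $k$-nn and $\mathrm{O}(1/\sqrt{n})$ for certain kernel rules, which gives ranges polynomial in $1/\delta$. Celisse and Mary-Huard \cite{celisse15} give exponential bounds for $k$-nn with constants that grow with the dimension. Bax, Weng, and Tian \cite{bax14} obtain exponential bounds with range $\mathrm{O}(\sqrt{(k+\ln n)/n})$ in any input space by their speculate-correct method. They ask about extensions to other classifiers, including collective ones, and that question is our starting point. Their method needs each prediction to depend on few examples. Uniform stability \cite{bousquet02} gives exponential bounds without locality, but it does not hold for the zero-one loss of a vote. For earlier bounds on networks, see \cite{hanneke06,li12,london12}.

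Withholding examples involves a tradeoff. A large withheld set changes the classifier, and a small one measures it poorly. Speculate-correct reduces the first cost. We reduce the second.

To see how, suppose for the moment that all examples have class 1. Withhold a random set $W$ of about $m$ of them. Call $W$ \emph{clean} if the classifier trained without $W$ is correct on all of $W$. Let $\hat{p}$ be the error rate on withheld examples, averaged over $W$.
\begin{enumerate}
\item By monotonicity, the classifier trained without $W$ has error rate at least $p^*$. It is independent of $W$. So clean sets should occur at a rate of at most about $e^{-mp^*}$, and by Markov's inequality the rate is unlikely to be $1/\delta$ times larger.
\item By monotonicity again, withholding one example can only make the others harder to classify. So errors on withheld examples are positively correlated, and for every sample, clean sets occur at a rate of at least about $e^{-m\hat{p}}$.
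\end{enumerate}
Comparing the two rates suggests
\be
p^* \lesssim \hat{p} + \frac{\ln(1/\delta)}{m}. \label{sketch}
\ee
We prove this, with an extra term $m/n$. Clean sets may be exponentially rare, but we never need to find one. For $m \leq \sqrt{n}$, withholding $m$ examples at a time gives an allowance that ordinarily takes a validation set of size $m^2$. In contrast, there are learning rules for which cross-validation is no more accurate than a single fold \cite{nachum25}.

We also show that withholding $m$ examples of one class costs a monotone classifier only $\mathrm{O}(m/\sqrt{n})$ in expected error, when neither class is rare. Balancing this against Inequality \ref{sketch} gives expected range
\be
\bigo{n^{-1/4}\sqrt{\ln(1/\delta)}}
\ee
for every monotone classifier. (A conventional holdout bound would give $n^{-1/6}$.) For monotone classifiers that consult $k$ nearest neighbors, the expected range is
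\be
\bigo{k^{1/4}\sqrt{\ln(1/\delta)/n}}.
\ee
We prove matching lower bounds, in $n$, $k$, and $\delta$, for every method that uses only the in-sample examples. Unlike the bounds in \cite{bax14}, these bounds are one-sided, and their ranges are controlled in expectation. We show that a useful exponential bound from below is impossible for general monotone classifiers without unlabeled inputs. On networks, where unlabeled inputs are available, we obtain both sides.

Section \ref{clean_section} proves the inequality behind these results. Sections \ref{monotone_section} and \ref{network_section} develop error bounds for i.i.d.\ examples and for networks. Section \ref{optimal_section} proves optimality, Section \ref{computation_section} treats computation, and Section \ref{conclusion_section} lists open problems.

\section{Clean Withheld Sets} \label{clean_section}
In this section, $F = (z_1, \ldots, z_n)$ is drawn i.i.d.\ from a distribution $\mu$ on any space. All functions in this paper are assumed to be measurable. Write $I()$ for the indicator function, $G+z$ for a finite multiset $G$ with $z$ added, and $F-W$ for the multiset of examples in $F$ with indices outside $W$.

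Let $f(G,z) \in \{0,1\}$ indicate that training on $G$ leads to an error on $z$. Assume that
\be
\forall G, z, z': f(G+z',z) \leq f(G,z). \label{decreasing}
\ee
Let $M(G) = \meanover{z \sim \mu}{f(G,z)}$. For $0<q<1$, a \emph{$q$-subset} of a set includes each element independently with probability $q$. Define scores
\be
a_i = \meanover{W}{f(F - (W \cup \{i\}), z_i)},
\ee
where $W$ is a $q$-subset of $\{1,\ldots,n\}$. Each score is a function of $F$.

We use Harris's inequality \cite{harris60} in the following form. Call an event about a $q$-subset $W$ increasing if it is preserved by adding elements to $W$. If $B_1, \ldots, B_n$ are increasing, then the probability that none occurs is at least $\prod_i (1 - \prob{B_i})$.

\begin{thm} \label{product}
If $f$ satisfies Inequality \ref{decreasing}, then
\be
\forall q \in (0,1): \meanover{F \sim \mu^n}{\prod_{i=1}^n \bigl(1 + q(M(F) - a_i)\bigr)} \leq 1.
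\ee
\end{thm}

\begin{proof}
Let $H(G) = 1 - M(G)$. Call $W$ clean if $f(F-W, z_i) = 0$ for all $i \in W$. Define
\be
Z = \sum_{W \subseteq \{1,\ldots,n\}} I(W \hbox{ is clean})\, q^{|W|} \bigl(1 - qH(F-W)\bigr)^{n-|W|}.
\ee
We show that $\mean{Z} \leq 1$, and that $Z$ is at least the product in the theorem.

Fix $W$ with $|W|=j$. Given $F-W$, the probability that $W$ is clean is $H(F-W)^j$. Also, $H(F-W)$ has the same distribution as $H_j = H(\{z_1,\ldots,z_{n-j}\})$. So
\be
\mean{Z} = \mean{\sum_{j=0}^n \binom{n}{j} (qH_j)^j (1-qH_j)^{n-j}}. \label{binomials}
\ee
Fix $F$. By Inequality \ref{decreasing}, $H_0 \geq H_1 \geq \ldots \geq H_n$. Draw $n$ independent uniform numbers from $[0,1]$, and let $N_j$ count those that are at most $qH_j$. Term $j$ of the sum in Equation \ref{binomials} is the probability that $N_j = j$. Since $N_j - j$ is strictly decreasing in $j$, these events are disjoint. So the sum is at most one, and $\mean{Z} \leq 1$.

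For the second claim, fix $F$ and write $M = M(F)$. For every $W$,
\be
1 - qH(F-W) \geq 1 - qH(F) = (1+qM) - q.
\ee
Let $q' = q/(1+qM)$, and let $W'$ be a $q'$-subset of $\{1,\ldots,n\}$. Then
\be
Z \geq (1+qM)^n \prob{W' \hbox{ is clean}}.
\ee
Let $B_i$ be the event that $i \in W'$ and $f(F-W',z_i) = 1$. The set $W'$ is clean exactly when no $B_i$ occurs. By Inequality \ref{decreasing}, each $B_i$ is increasing. Since $q' \leq q$, a $q'$-subset can be coupled to lie inside a $q$-subset, so $\prob{B_i} \leq q' a_i$. By Harris's inequality,
\be
Z \geq (1+qM)^n \prod_{i=1}^n (1 - q'a_i) = \prod_{i=1}^n (1 + qM - qa_i).
\ee
\end{proof}

If $f$ ignores $G$, then the scores are independent test results, and Theorem \ref{product} holds with equality. In that case the product is the one used in betting confidence bounds \cite{waudby24}. The theorem says that dependent in-sample scores can replace independent test results, as long as the fraction bet is no more than the fraction withheld.

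\begin{cor} \label{linear}
Let $q \leq 1/2$ and $t>0$. With probability at least $1 - e^{-t}$,
\be
nM(F) \leq \sum_{i=1}^n a_i + qn + \frac{t}{q}.
\ee
\end{cor}

\begin{proof}
By Markov's inequality, the product in Theorem \ref{product} is at most $e^t$ with probability at least $1-e^{-t}$. Take logarithms, and use $\ln(1+x) \geq x - x^2$ for $|x| \leq 1/2$.
\end{proof}

With $m = qn$, this is the precise form of Inequality \ref{sketch}. The closest earlier results concern particular kinds of $f$. McAllester and Schapire \cite{mcallester00} treat the missing mass, $f(G,z) = I(z \notin G)$. Hanneke \cite{hanneke16} treats shrinking error regions that avoid the sample and have bounded VC dimension or compression size. Theorem \ref{product} assumes nothing beyond Inequality \ref{decreasing}.

\section{Error Bounds for Monotone Classifiers} \label{monotone_section}
Now let $F$ consist of $n$ examples $(x_i,y_i)$, drawn i.i.d.\ from a distribution $D$ on a set of possible examples, with labels in $\{0,1\}$. Let $\pi_y$ be the probability of label $y$. A learning rule assigns a classifier $g_G$ to each finite multiset $G$ of possible examples. We want to bound
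\be
p^* = \probover{(x,y) \sim D}{g_F(x) \neq y}.
\ee
The rule, and its classifier, are \emph{monotone} if, for all $G$, all inputs $x$, and all possible examples $(x',y)$,
\be
g_G(x) = y \implies g_{G + (x',y)}(x) = y.
\ee
They are \emph{$k$-local} if, whenever $|G| \geq k$, $g_G(x)$ depends only on $x$ and the $k$ examples in $G$ nearest to $x$. As in \cite{bax14}, distance can be any fixed function of two inputs. For local rules we assume that the distance from each $x$ to a random example has no atoms. Breaking ties by an independent uniform coordinate attached to each input \cite{devroye79} has this effect.

\begin{lem} \label{examples}
The following rules are monotone. In (c), (d), and (e), inputs are nodes of a fixed finite graph with nonnegative edge weights, and each node has a fixed label.
\begin{enumerate}
\item[(a)] The $k$-nn rule, for odd $k$.
\item[(b)] Kernel rules: output 1 if $\sum_i K(x,x_i)(2y_i-1) > 0$, where $K \geq 0$.
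\item[(c)] Label propagation: output 1 if $s_G(x) > \theta$. Here $s_G(x)$ is the probability that a random walk from $x$ reaches a node of $G$ and the first such node has label 1.
\item[(d)] Iterated voting: hold the nodes of $G$ at their labels, start the others at fixed values, and update them for a fixed number of rounds by nondecreasing functions of the current values.
\item[(e)] Mincut: output 1 on the largest node set that has minimum cut weight among the sets consistent with $G$.
\item[(f)] Any fixed nondecreasing function of the outputs of monotone rules, such as a vote among $k$-nn classifiers with different distances.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), let $h = (k+1)/2$. The rule outputs 1 exactly when the $h$th nearest example of class 1 is nearer than the $h$th nearest of class 0. (For small $G$, define the rule this way, with missing examples at infinite distance.) Adding an example can only reduce the distance for its own class. Parts (b) and (f) are immediate. For (c), adding a node with label $y$ can change the first label on a walk only to $y$. For (d), use induction on rounds.

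For (e), cut weight is submodular, so a union of minimizers is a minimizer, and the largest one is unique. Let $A$ and $A'$ be the sets chosen before and after adding an example. If its label is 1, then $A \cap A'$ is feasible before and $A \cup A'$ is feasible after. By submodularity, $A \cup A'$ is a minimizer after, so $A \subseteq A'$. If the label is 0, exchange before and after to get $A' \subseteq A$.
\end{proof}

To score example $i$, withhold it along with a $q$-subset $W$ of the examples \emph{of its own class}. Keep all examples of the other class. Let
\be
a_i = \probover{W}{g_{F - (W \cup \{i\})}(x_i) \neq y_i}, \qquad \hat{p} = \frac{1}{n}\sum_{i=1}^n a_i.
\ee
For $0 < \delta < 1$, let $t = \ln(4/\delta)$, and define
\be
U = \hat{p} + \epsilon, \qquad \epsilon = q + \frac{2t}{qn} + \sqrt{\frac{t}{2n}}. \label{udef}
\ee

\begin{thm} \label{valid}
For every monotone rule, every $D$, and every $q \in (0,1/2]$,
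\be
\probover{F \sim D^n}{p^* > U} \leq \delta.
\ee
\end{thm}

\begin{proof}
Let $n_y$ count the examples of class $y$ in $F$. Let $e_y$ be the error rate of $g_F$ conditioned on class $y$, or zero if $\pi_y = 0$. Condition on all the labels and on the multiset $F'$ of examples of class $1-y$. The examples of class $y$ are then i.i.d., and
\be
f(G,(x,y)) = I(g_{G+F'}(x) \neq y)
\ee
satisfies Inequality \ref{decreasing} over examples of class $y$. By Corollary \ref{linear}, except with probability $e^{-t}$,
\be
n_y e_y \leq \sum_{i: y_i = y} a_i + qn_y + \frac{t}{q}.
\ee
Add these inequalities for the two classes and divide by $n$. Finally,
\be
p^* - \frac{n_0e_0 + n_1e_1}{n} = \left(\pi_1 - \frac{n_1}{n}\right)(e_1 - e_0) \leq \left|\pi_1 - \frac{n_1}{n}\right|.
\ee
By Hoeffding's inequality \cite{hoeffding63}, this is at most $\sqrt{t/(2n)}$, except with probability $2e^{-t}$. The failure probabilities sum to $4e^{-t} = \delta$.
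\end{proof}

To bound the range, we need the expected cost of withholding:
\be
\Delta = \meanover{F \sim D^n}{\hat{p} - p^*}.
\ee
The next two lemmas bound it. They are analogous to the bounds $\sqrt{n}$ on the total influence of a monotone Boolean function of $n$ variables, and $\sqrt{k}$ for one with a decision tree of depth $k$ \cite{odonnell07}.

\begin{lem} \label{gap}
For a monotone rule, if $\pi_0\pi_1 > 0$, then
\be
\Delta \leq \frac{qn+1}{\sqrt{n\pi_0\pi_1}}.
\ee
\end{lem}

\begin{proof}
Fix a class $y$. Let $\phi(a,b)$ be the expected error rate on class $y$ after training on $a$ random examples of class $y$ and $b$ of the other class. By monotonicity, $\phi$ is nonincreasing in $a$ and nondecreasing in $b$. Let $\psi(a) = \phi(a,n-a)$ for $0 \leq a \leq n$, and $\psi(a)=1$ for $a<0$. Then $\psi$ is nonincreasing, and $\mean{e_y} = \mean{\psi(N)}$, where $N$ is binomial with parameters $n$ and $\pi_y$.

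Given $y_1=y$, let $A$ count the other examples of class $y$, and let $R$ count those withheld. Then
\be
\mean{a_1 \mid y_1=y} = \mean{\phi(A-R,n-1-A)} \leq \mean{\psi(A-R)}.
\ee
Couple the variables so that $A \geq N-1$ and $R \leq R'$, where $R'$ is binomial with parameters $n$ and $q$ and is independent of $N$. This gives
\be
\mean{a_1 \mid y_1=y} - \mean{e_y} \leq \mean{\psi(N-1-R') - \psi(N)}. \label{shift}
\ee
The decrements of $\psi$ are nonnegative and sum to at most one. So for each fixed $j \geq 0$,
\be
\mean{\psi(N-j-1) - \psi(N-j)} \leq \max_a \prob{N=a} \leq \frac{1}{\sqrt{n\pi_0\pi_1}},
\ee
by the standard bound on the largest binomial probability. Given $R'$, the right side of Inequality \ref{shift} is a sum of $R'+1$ such terms. Average over $R'$, and then over $y$ with weights $\pi_y$.
\end{proof}

\begin{lem} \label{localgap}
For a $k$-local rule with $k \leq n/4$, and $q \leq 1/2$,
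\be
\Delta \leq \sqrt{k}\left(q + \frac{1}{n}\right).
\ee
\end{lem}

\begin{proof}
Fix an example $(x,y)$ to be classified. Let $P_\ell$ be the distribution of the ordered list of the $k$ nearest neighbors to $x$ among $\ell$ random examples. Let $\nu = n-1$. Let $P'$ be the distribution of that list for $\nu$ examples, after withholding a $q$-subset of those in class $y$. If fewer than $k$ examples remain, give the list a special value and count it as an error. It suffices to bound the total variation distance between $P'$ and $P_n$.

For a given list, let $j$ count its examples of class $y$. Let $u$ be the probability that a random example is nearer to $x$ than the last one in the list. Let $v \leq u$ be the probability that it is nearer and has class $y$. With respect to $D^k$ on ordered lists, $P_\ell$ and $P'$ have densities
\be
\frac{\ell!}{(\ell-k)!}(1-u)^{\ell-k} \quad \hbox{and} \quad \frac{\nu!}{(\nu-k)!}(1-q)^j(1-u+qv)^{\nu-k}.
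\ee
Under $P_\ell$, $u$ has a beta distribution with parameters $k$ and $\ell-k+1$. With expectations under $P_\nu$, the Kullback-Leibler divergence is
\begin{align}
\mathrm{KL}(P_\nu \| P') &= \mean{-j\ln(1-q) - (\nu-k)\ln\left(1 + \frac{qv}{1-u}\right)} \notag \\
&\leq q\,\mean{j - \frac{(\nu-k)v}{1-u}} + q^2k + \frac{q^2(\nu-k)}{2}\mean{\frac{u^2}{(1-u)^2}}. \label{kl}
\end{align}
Multiplying the density of $P_\nu$ by $(\nu-k)/(1-u)$ gives $\nu$ times the density of $P_{\nu-1}$. The mean of $v$ under $P_{\nu-1}$ is the probability that a specified one of $\nu$ examples has class $y$ and is in the list. So the first expectation in Inequality \ref{kl} is zero. The second is $k(k+1)/((\nu-k)(\nu-k-1))$. Since $k \leq n/4$, the divergence is at most $2q^2k$. By Pinsker's inequality, the distance between $P_\nu$ and $P'$ is at most $q\sqrt{k}$.

The density of $P_n$ with respect to $P_\nu$ is $n(1-u)/(n-k)$. Under $P_\nu$, the variance of $u$ is at most $k/n^2$. So the distance between $P_n$ and $P_\nu$ is at most $\sqrt{k}/(2(n-k)) \leq \sqrt{k}/n$.
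\end{proof}

Choosing $q$ to balance $\Delta$ and $\epsilon$ gives the main result.

\begin{thm} \label{main}
Consider a monotone rule and the bound $U$ from Equation \ref{udef}. Assume that the value of $q$ given below is at most $1/2$.
\begin{enumerate}
\item[(a)] With $q = \sqrt{t}\,n^{-3/4}$, for every $D$ with $\pi_0\pi_1>0$,
\be
E|U - p^*| \leq 8\sqrt{\frac{t}{\pi_0\pi_1}}\; n^{-1/4}.
\ee
\item[(b)] If the rule is $k$-local with $k \leq n/4$, then with $q = k^{-1/4}\sqrt{t/n}$, for every $D$,
\be
E|U - p^*| \leq 14\, k^{1/4}\sqrt{\frac{t}{n}}.
\ee
\end{enumerate}
\end{thm}

\begin{proof}
For $s \geq 0$, replacing $t$ by $(1+s)t$ multiplies $\epsilon$ by at most $1+s$. Since $t>1$, Theorem \ref{valid} gives $\prob{p^* - U > s\epsilon} \leq e^{-s}$. So the positive part of $p^*-U$ has mean at most $\epsilon$. Since $\mean{U-p^*} = \Delta + \epsilon$,
\be
E|U-p^*| \leq \Delta + 3\epsilon. \label{rangegap}
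\ee
For (a), let $r = \sqrt{t}\,n^{-1/4}$. Then $\epsilon \leq 4r \leq 2r/\sqrt{\pi_0\pi_1}$, and $\Delta \leq 2r/\sqrt{\pi_0\pi_1}$ by Lemma \ref{gap}. For (b), let $r = k^{1/4}\sqrt{t/n}$. Then $\epsilon \leq 4r$, and $\Delta \leq 2r$ by Lemma \ref{localgap}.
\end{proof}

If the stated $q$ exceeds $1/2$, then the trivial bound $U=1$ achieves these ranges. For $k > n/4$ and classes that are not rare, part (a) has the same order as part (b).

These are worst cases. If withholding a fraction $q$ of a class costs only $\Delta = \mathrm{O}(q)$, then $q = \sqrt{t/n}$ in Inequality \ref{rangegap} gives expected range $\mathrm{O}(\sqrt{t/n})$. That is the order for an independent test set of size $n$.

\section{Error Bounds for Collective Classifiers} \label{network_section}
Consider a network of $N$ nodes with arbitrary fixed labels $y_v$. Each label is revealed independently with probability $\alpha \in (0,1/2]$. Let $S$ be the set of labeled nodes, and let $S_y$ be its nodes of class $y$. Let $n = \alpha N$ and $u = (1-\alpha)N$ be the expected numbers of labeled and unlabeled nodes. For a monotone rule, we bound the number of errors on unlabeled nodes:
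\be
w^* = |\{v \notin S: g_S(v) \neq y_v\}|.
\ee

Let $W_y$ be a $q$-subset of $S_y$. For each node $v$, define
\be
a_v = \probover{W_{y_v}}{g_{S - (W_{y_v} \cup \{v\})}(v) \neq y_v}, \qquad c_v = I(g_{S - \{v\}}(v) = y_v).
\ee
Neither depends on whether $v \in S$. Following \cite{kaariainen05,bax15}, we use the unlabeled inputs to measure how much withholding changes the classifier:
\be
d(W) = |\{v \notin S: g_{S-W}(v) \neq g_S(v)\}|, \qquad d_y = \meanover{W_y}{d(W_y)}.
\ee
Let $\bar{d} = d_0+d_1$, $\rho = \alpha/(1-\alpha)$, $\kappa = \ln(1+\rho q)$, and $\lambda = -\ln(1-q)$. With $t = \ln(4/\delta)$, define
\begin{align}
w^+ &= \frac{1}{\kappa}\Bigl(\lambda\sum_{v \in S} a_v + 2t\Bigr), \\
w^- &= N - |S| - \bar{d} - \frac{1}{\kappa}\Bigl(\lambda\sum_{v \in S} c_v + 2t\Bigr).
\end{align}
Both can be computed from the network and the revealed labels.

\begin{thm} \label{network}
For every monotone rule, every network and labeling, and every $q \in (0,1/2]$,
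\be
\prob{w^- \leq w^* \leq w^+} \geq 1-\delta,
\ee
and
\be
\frac{\mean{w^+ - w^-}}{u} \leq \frac{3\mean{\bar{d}}}{u} + 2q + \frac{5t}{qn}. \label{width}
\ee
If $q = \sqrt{t}\,n^{-3/4} \leq 1/2$, then the right side is at most $12\sqrt{t}\,n^{-1/4}$.
\end{thm}

\begin{proof}
Fix a class $y$, and let $T = S - W_y$. Given $T$, the nodes of class $y$ outside $T$ are in $W_y$ independently, each with probability $\alpha q/(1-\alpha+\alpha q) = 1 - e^{-\kappa}$. So for any set $Q$ of such nodes that is determined by $T$,
\be
\mean{e^{\kappa|Q|} I(W_y \cap Q = \emptyset)} = 1. \label{avoid}
\ee
Let $w_y$ and $r_y$ count the unlabeled nodes of class $y$ on which $g_S$ is wrong and right, respectively.

First, let $Q$ be the nodes of class $y$ outside $T$ on which $g_T$ is wrong. By monotonicity, $|Q| \geq w_y$. Given $S$, the event $v \in W_y \cap Q$ is increasing in $W_y$ and has probability $qa_v$, for each $v \in S_y$. By Harris's inequality and $1-qa \geq e^{-\lambda a}$ for $a \in [0,1]$, Equation \ref{avoid} gives
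\be
\mean{\exp\Bigl(\kappa w_y - \lambda\sum_{v \in S_y} a_v\Bigr)} \leq 1. \label{netupper}
\ee

Next, let $Q$ be the nodes of class $y$ outside $T$ on which $g_T$ is right. Then $|Q| \geq r_y - d(W_y)$. Given $S$, let $C$ be the event that $c_v=0$ for all $v \in W_y$. It has probability $\exp(-\lambda\sum_{v \in S_y} c_v)$, and by monotonicity it implies $W_y \cap Q = \emptyset$. Conditioning on $C$ is the same as deleting the nodes with $c_v=1$ from $W_y$, and $d$ is nondecreasing on subsets of $S_y$. So $\mean{d(W_y) \mid S, C} \leq d_y$. By Jensen's inequality, Equation \ref{avoid} gives
\be
\mean{\exp\Bigl(\kappa(r_y - d_y) - \lambda\sum_{v \in S_y} c_v\Bigr)} \leq 1. \label{netlower}
\ee
Apply Markov's inequality to Inequalities \ref{netupper} and \ref{netlower} for both classes. Except with probability $4e^{-t} = \delta$, all four exponents are at most $t$. Since $w^* = w_0+w_1 = N - |S| - r_0 - r_1$, this gives $w^- \leq w^* \leq w^+$.

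Now consider the range. For $v \notin S$, $a_v + c_v - 1$ is at most the probability that withholding $W_{y_v}$ changes the prediction at $v$. Since $a_v$ and $c_v$ are independent of whether $v \in S$,
\be
\mean{\sum_{v \in S}(a_v+c_v)} = \rho\,\mean{\sum_{v \notin S}(a_v+c_v)} \leq \rho\left(u + \mean{\bar{d}}\right).
\ee
So
\be
\mean{w^+ - w^-} \leq \left(\frac{\rho\lambda}{\kappa}+1\right)\mean{\bar{d}} + \left(\frac{\rho\lambda}{\kappa}-1\right)u + \frac{4t}{\kappa}.
\ee
We have $\lambda \leq q(1+q)$ and, since $\rho \leq 1$, $\kappa \geq \rho q/(1+q/2)$. So $\rho\lambda/\kappa \leq 1+2q \leq 2$, and $4t/\kappa \leq 5tu/(qn)$. This proves Inequality \ref{width}.

Finally, fix $v$ and condition on $v \notin S$. By monotonicity, withholding $W_y$ changes the prediction at $v$ with probability
\be
\prob{g_S(v) = y} - \prob{g_T(v) = y}.
\ee
This is at most the total variation distance between the distributions of $S$ and $T$. They differ only in that at most $N_y$ nodes, where $N_y$ is the size of class $y$, are included with probability $\alpha(1-q)$ instead of $\alpha$. The Kullback-Leibler divergence for each such node is at most $\rho q^2 \leq 2\alpha q^2$. By Pinsker's inequality, the distance is at most $q\sqrt{\alpha N_y}$. Sum over $y$ and $v$ to get $\mean{\bar{d}} \leq uq\sqrt{2n}$, and substitute into Inequality \ref{width}.
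\end{proof}

For label propagation, most decision thresholds give a smaller range, on every graph.

\begin{cor} \label{propagation}
For label propagation with $q = \sqrt{t/n} \leq 1/2$, the average over thresholds $\theta \in [0,1]$ of $\mean{w^+ - w^-}/u$ is at most $10\sqrt{t/n}$.
\end{cor}

\begin{proof}
The thresholds for which withholding $W_y$ changes the prediction at $v$ have measure $|s_S(v) - s_{S-W_y}(v)|$. This is at most the probability that the first labeled node on a walk from $v$ is in $W_y$. Averaged over $W_y$ and summed over $y$, that probability is at most $q$. So the average of $\mean{\bar{d}}$ over $\theta$ is at most $qu$. Apply Inequality \ref{width}.
\end{proof}

\section{Optimality} \label{optimal_section}
Return to the setting of Section \ref{monotone_section}. Call $D$ balanced if $\pi_0=\pi_1=1/2$. In this section, a bound may be any function of $F$ and of independent randomness, designed with full knowledge of the learning rule.

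The first result matches Theorem \ref{main}(b), and its case $k=n$ matches Theorem \ref{main}(a). The hard rule is essentially Valiant's elimination rule for conjunctions \cite{valiant84}, run separately in about $n/k$ cells. A feature that is missing from the sample may be impossible, or it may be possible and unobserved. Only the second kind causes errors, and the sample cannot tell them apart.

\begin{thm} \label{lower}
There are absolute constants $c, \delta_0, n_0 > 0$ such that for all $n \geq n_0$ and $1 \leq k \leq n$, some monotone $k$-local rule has the following property. If $0 < \delta \leq \delta_0$ and $\prob{p^* > U} \leq \delta$ for every balanced $D$, then for some balanced $D$,
\be
\prob{U - p^* \geq c\min\left(1,\; k^{1/4}\sqrt{\frac{\ln(1/\delta)}{n}}\right)} \geq \frac{1}{40}.
\ee
\end{thm}

\begin{proof}
Let
\be
B = \left\lceil \frac{n}{k} \right\rceil, \quad \bar{m} = \frac{n}{2B}, \quad \beta = \frac{1}{2\sqrt{k}}, \quad r = (1-\beta)^{\bar{m}}, \quad L = \left\lceil \frac{8\sqrt{k}(1+r)}{r} \right\rceil.
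\ee
Note that $\bar{m} \leq k/2$ and $(1-\beta)^{2\sqrt{k}} \geq 1/4$.

\emph{The rule.} There are cells $0, \ldots, B$, and each cell other than 0 has its own $L$ features. An input consists of a cell, a subset of that cell's features, and a uniform tie-breaking coordinate. Inputs in the same cell are nearer than inputs in different cells. The label is 0 in cell 0 and 1 elsewhere. The rule outputs 0 in cell 0. In any other cell, it outputs 1 exactly when the cell holds at least $k$ examples or every feature of the input occurs in some example. This rule is monotone and $k$-local.

\emph{The distributions.} Choose $D$ at random as follows. Independently make each feature dead with probability $r/(1+r)$, and live otherwise. Under $D$, cell 0 has probability $1/2$, and the other cells each have probability $1/(2B)$. An input includes each live feature of its cell independently with probability $\beta$, and it includes no dead features. Probabilities below include the choice of $D$, so we still have $\prob{p^*>U} \leq \delta$.

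Let $m_b$ count the examples in cell $b \geq 1$. Let $u_b$ count the features of that cell that are unseen in $F$. Given $F$, the unseen features are independently live, with probability
\be
\theta_b = \frac{(1-\beta)^{m_b}}{r + (1-\beta)^{m_b}}
\ee
in cell $b$. Call cell $b$ good if
\be
m_b < k, \qquad |m_b - \bar{m}| \leq 2\sqrt{k}, \qquad 5\sqrt{k} \leq u_b \leq 68\sqrt{k}.
\ee
By the inequalities of Markov and Chebyshev, the first two conditions hold with probability at least $1 - 1/2 - 1/8 = 3/8$. They imply $(1-\beta)^{m_b}/r \in [1/4,4]$, so $\theta_b \in [1/5,4/5]$. Given such an $m_b$, $u_b$ is binomial with mean
\be
L\,\frac{r+(1-\beta)^{m_b}}{1+r} \in [10\sqrt{k}, 45\sqrt{k}].
\ee
By Chebyshev's inequality, $u_b$ differs from its mean by at most half its mean with probability at least $3/5$. So each cell is good with probability more than $1/5$. Let $\Gamma$ be the event that at least $B/10$ cells are good. Then $\prob{\Gamma} \geq 1/10$.

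\emph{The remaining uncertainty.} Condition on a sample $F$ in $\Gamma$, on the randomness in $U$, and on which features are live outside the good cells. This fixes $U$. Let $\Lambda = B\sqrt{k}$, so
\be
\sqrt{n} \leq n/\sqrt{k} \leq \Lambda \leq 2n/\sqrt{k}. \label{lambdasize}
\ee
The number $J$ of unseen features in good cells is between $\Lambda/2$ and $68\Lambda$. Let $P_0$ be the conditional distribution of their states, which is a product distribution.

A good cell with $\ell$ live unseen features contributes $(1-(1-\beta)^\ell)/(2B)$ to $p^*$. So changing one of the $J$ features from dead to live raises $p^*$ by at least $c_1/\Lambda$, where $c_1 = 4^{-35}$, and by at most $1/(4\Lambda)$. Let
\be
\eta = \min\left(\frac{1}{5}, \sqrt{\frac{\ln(1/\delta)}{850\Lambda}}\right), \qquad \gamma = \frac{c_1\eta}{6}.
\ee
Form $P_1$ from $P_0$ by adding $\eta$ to each feature's probability of being live. Let $\mu_0$ be the mean of $p^*$ under $P_0$. By a monotone coupling, its mean under $P_1$ is at least $\mu_0 + \eta Jc_1/\Lambda \geq \mu_0 + 3\gamma$. By the Efron-Stein inequality, its variance under either distribution is at most $J/(64\Lambda^2) \leq 2/\Lambda$.

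Take $n_0$ large enough and $\delta_0 \leq 1/6400$ small enough that $\gamma^2\Lambda \geq 4$. By Chebyshev's inequality,
\be
P_0\{p^* < \mu_0+\gamma\} \geq \frac{1}{2} \quad \hbox{and} \quad P_1\{p^* > \mu_0+2\gamma\} \geq \frac{1}{2}. \label{halves}
\ee
Since $\theta_b(1-\theta_b) \geq 4/25$, the second moment of $dP_1/dP_0$ under $P_0$ is at most
\be
(1 + 25\eta^2/4)^J \leq e^{425\Lambda\eta^2} \leq \delta^{-1/2}.
\ee
So, by the Cauchy-Schwarz inequality,
\be
P_0\{p^* > \mu_0+2\gamma\} \geq \sqrt{\delta}/4 \geq 20\delta.
\ee

Now remove the conditioning. We have
\be
\delta \geq \prob{p^*>U} \geq 20\delta \prob{\Gamma \hbox{ and } U \leq \mu_0+2\gamma}.
\ee
So with probability at least $1/10 - 1/20$, $\Gamma$ holds and $U > \mu_0+2\gamma$. By the first part of Inequality \ref{halves}, $\prob{U - p^* > \gamma} \geq 1/40$. This holds on average over $D$, so it holds for some $D$. By Inequality \ref{lambdasize}, $\gamma$ has the order stated in the theorem.
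\end{proof}

The second result explains why Theorem \ref{valid} is one-sided. Once $\delta$ is much smaller than $1/n$, a bound from below may have to be trivial.

\begin{thm} \label{oneside}
For each $n \geq 1$, some monotone rule has the following property. If $\prob{p^* < V} \leq \delta$ for every balanced $D$, then for some balanced $D$, $p^* \geq 1/4$ for every sample, yet
\be
\prob{V > 0} \leq 2^{-n} + 4(n+1)\delta.
\ee
\end{thm}

\begin{proof}
Inputs of class 1 are vectors in $\mathbb{F}_2^{2n}$, and class 0 has a single separate input. The rule outputs 1 on the linear span of the examples of class 1, so it is monotone. Let $D_j$ be balanced, with class 1 uniform on a uniformly random subspace of dimension $j$.

For $0 \leq j \leq n$, let $C_j$ be the event that $F$ has exactly $j$ examples of class 1 and that they are linearly independent. Given $C_j$, these examples are uniform over independent $j$-tuples, both under $D_j$ (averaged over its subspace) and under $D_{2n}$. So $r_j = \prob{V>0 \mid C_j}$ is the same in both cases.

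Let $b_j = \binom{n}{j}2^{-n}$. Under $D_j$, the event $C_j$ has probability $b_j\prod_{i=1}^j(1-2^{-i}) \geq b_j/4$, and it implies $p^*=0$. So $b_jr_j \leq 4\delta$. Under $D_{2n}$, we always have $p^* \geq (1-2^{-n})/2$, and the examples of class 1 are linearly dependent with probability at most $2^{-n}$. So $\prob{V>0} \leq 2^{-n} + \sum_j b_jr_j$.
\end{proof}

\section{Computation} \label{computation_section}
For any monotone rule, $\hat{p}$ can be estimated by retraining. Draw $i$ uniformly, draw a $q$-subset $W$ of its class, train without $W \cup \{i\}$, and record whether example $i$ is misclassified. Let $p'$ be the mean of $s$ independent trials. By Hoeffding's inequality and Theorem \ref{valid},
\be
\prob{p^* > p' + \epsilon + \sqrt{\frac{t}{2s}}} \leq \frac{5\delta}{4}.
\ee
So $s = \lceil\sqrt{n}\rceil$ retrainings preserve the order of the range in Theorem \ref{main}(a). The averages in Theorem \ref{network} can be sampled in the same way.

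For $k$-nn, the scores have a closed form. Let $h = (k+1)/2$, and suppose that each class has at least $h$ examples in $F$. Let $\ell_i$ count the other examples of class $y_i$ that are nearer to $x_i$ than its $h$th nearest example of the opposite class. Example $i$ is misclassified exactly when fewer than $h$ of these are kept. So
\be
a_i = \sum_{j=0}^{\min(h-1,\ell_i)} \binom{\ell_i}{j}(1-q)^jq^{\ell_i-j}.
\ee
For example, take $n = 10^5$, $k=3$, $\delta = 0.01$, and $q = 0.01$. Then $\epsilon < 0.028$, and Lemma \ref{localgap} gives $\mean{U - p^*} < 0.045$ for every distribution. For the same $n$, $k$, and $\delta$, the explicit two-sided bound in \cite{bax14} adds about $0.22$ to its estimate.

The withholding rate can be chosen after seeing the data. Compute $U$ for $q = 2^{-j}$, with $1 \leq j \leq \lceil\log_2 n\rceil$, divide $\delta$ equally among these values, and report the smallest result. This adds only $\ln\lceil\log_2 n\rceil$ to $t$.

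\section{Conclusion} \label{conclusion_section}
Monotonicity alone is enough to give a classifier an exponential error bound from its own training examples. When neither class is rare, the optimal expected range has order $n^{-1/4}\sqrt{\ln(1/\delta)}$. Locality improves this to $k^{1/4}\sqrt{\ln(1/\delta)/n}$. The bounds involve no dimension, margin, or property of a graph.

Theorem \ref{lower} concerns the hardest monotone rules, and methods that see only labeled examples. Particular rules may allow smaller ranges, as Corollary \ref{propagation} illustrates. In particular, we have not shown that the range in Theorem \ref{network} is optimal. It would be interesting to know whether access to the whole network improves the exponent $1/4$.

Support vector machines are generally not monotone. Neither are nearest neighbor classifiers whose distances are fitted to the same examples. A version of Theorem \ref{product} with an efficiently measurable penalty for failures of monotonicity would extend the method to them.

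\end{document}
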